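# MirrorGrad: When Evolutionary-Weighted Gradient Learning Climbs Convex Functions, and How to Prevent It

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient learning estimates the gradient of a black-box function by fitting a Taylor model to nearby samples. EvoGrad gives more weight to promising samples, in order to pull the search toward lower values, and EvoGrad² adds a Hessian term. We ask which weights can be trusted on a convex function, where there are no local minima to escape. We prove that, with CMA-ES weights, descent along the exact minimizer of either loss can leave the minimum of a smooth convex function and drive the objective to $+\infty$, in every dimension $n\ge2$. For weights $\varphi(t)$ that depend on the change $t$ in the objective, we find the exact criterion: the first-order estimator is reliable if and only if $t\varphi(t)$ is nondecreasing. With the Hessian term, every strictly decreasing weight with a positive floor diverges. We then show that weighting each mirrored pair of samples by its better member is reliable for every nonincreasing weight. The resulting algorithm, MirrorGrad, uses the selection rule of Augmented Random Search. We prove that it minimizes nonsmooth convex functions at the rate of two-point methods without selection, up to logarithms of the selection ratio.

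## 1 Introduction

Black-box optimization (BBO) minimizes a function using only its values. Explicit Gradient Learning (EGL; Sarafian et al. 2020) descends along the slope of a least-squares linear fit on a ball of radius $\varepsilon$. On a convex $L$-Lipschitz function, this slope is the gradient of a convex function within $L\varepsilon$ of the objective. A large radius can therefore be used for exploration at a known cost.

Kfir et al. (2025) weight the fit so that better samples count more. Their design rule is that the weight should not increase with the objective. Their implementation takes the weight from a CMA-ES Gaussian, and their ablation uses a softmax. They bound the gradient error by a multiple of $\varepsilon$ that depends on the curvature and on the smallest weight. This bound does not control the direction of the estimate along a valley with a gentle floor and steep walls.

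We ask whether the weights can reverse that direction, and which weights never do. There are three main findings:

- **Divergence:** With CMA-ES weights, both the first-order and the Hessian-corrected estimators can run away from the minimum of a smooth convex function, from almost every nearby starting point.
- **Exact Criterion:** A fitness weight is safe for the first-order estimator exactly when it falls no faster than the reciprocal of the increase in the objective. The Hessian term destroys this safety.
- **Repair:** Mirrored weights allow arbitrarily strong selection, and give a finite-population convergence rate without smoothness.

**Related works:** Billups, Larson, and Graf (2013) bound the error of weighted regression models in derivative-free optimization. Like the bounds of Kfir et al., theirs concern the size of the error as the radius shrinks. Hansen (2019) fits rank-weighted surrogates inside CMA-ES. McKinnon (1998) showed that Nelder–Mead can stall on a convex function from a special initial simplex.

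Our criterion is the analogue of Huber's (1964) monotone influence function. Its sufficiency uses the integration by parts of Flaxman, Kalai, and McMahan (2005), which Saha, Koren, and Mansour (2022) applied to nonlinear functions of a difference of values.

Ranking a mirrored pair by its better member is also an existing idea. It is the pairwise selection of Auger, Brockhoff, and Hansen (2011), and the top-$b$ rule of Augmented Random Search (ARS; Mania, Guy, and Recht 2018). What we add is its analysis. The closest rates we know for top-$b$ selection are those of Ye (2025). They use only ranks, but need a smooth objective and a radius that is small relative to the gradient. The nonsmooth analyses of Duchi et al. (2015), Shamir (2017), and Chayti, El Bakkali, and Saadi (2026) rely on unbiased estimates of a smoothed gradient, a property that selection destroys. We know of no earlier guarantee for the ARS selection rule on nonsmooth convex functions.

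**Organization:** Section 2 defines the estimators. Sections 3 and 4 treat evolutionary weights without and with the Hessian term. Section 5 presents MirrorGrad, and Section 6 concludes. The appendices contain the algorithm and all proofs.

## 2 Background

**Weighted Gradient Learning:** Throughout, $n\ge2$ and $\tau$ is uniform on the ball $B_\varepsilon(0)\subset\mathbb R^n$. At a point $x$, write $\Delta(\tau)=f(x+\tau)-f(x)$. For a weight $W(\tau)>0$, the EvoGrad and EvoGrad² estimators are

$$
g^{(1)}=\arg\min_g \mathbb E\big[W(\Delta-g^\top\tau)^2\big],\qquad
(g^{(2)},H)=\arg\min_{g,\,H=H^\top}\mathbb E\big[W(\Delta-g^\top\tau-\tfrac12\tau^\top H\tau)^2\big].
$$

Let $M=\mathbb E[W\tau\tau^\top]$, so that $Mg^{(1)}=\mathbb E[W\Delta\tau]$. We consider two iterations:

$$
x_{k+1}=x_k-\alpha_k\,g(x_k)\qquad\text{and}\qquad x_{k+1}=x_k-\alpha_k\,M(x_k)g(x_k).\tag{1}
$$

For $g^{(1)}$, the second iteration corresponds to one gradient step on the loss from $g=0$.

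As in the accuracy proofs of Kfir et al., the loss is minimized exactly at each $x$, and $H$ is a free matrix. Their implementation instead trains a network on random pairs and restarts in trust regions. Our divergence theorems concern the estimators above, and make no claim about that implementation.

**Fitness Weights:** A *profile* is a smooth nonincreasing function $\varphi:\mathbb R\to(0,\infty)$ with floor $w_{\min}=\varphi(+\infty)>0$. It defines the weight $W=\varphi(\Delta)$. Monotonicity and a positive floor are both required by Kfir et al.

**CMA-ES Weights:** Fix recombination weights $w_1\ge\dots\ge w_N=0$ with sum one, and a floor $w_{\min}>0$. Define $t_j$ by $\mathbb P(\Delta\le t_j)=j/N$. In all our examples the law of $\Delta$ has no atoms. Put

$$
S=N\sum_{j<N}(w_j-w_{j+1})\mathbf 1\{\Delta\le t_j\},\qquad m=\mathbb E[S\tau],\qquad C=\mathbb E[S(\tau-m)(\tau-m)^\top].
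$$

Thus the $j$-th best of $N$ equally likely strata has mass $w_j$. For this selection, $(m,C)$ is the fixed point of the mean and rank-$\mu$ covariance updates (Hansen 2016). The weight is

$$
W=G+w_{\min},\qquad G\propto\exp\big(-\tfrac12(\tau-m)^\top C^{-1}(\tau-m)\big),\qquad \mathbb EG=1 .
$$

**Faithfulness and Divergence:** Let $\partial_\varepsilon f(x)$ be the Goldstein (1977) subdifferential, the convex hull of the Clarke subgradients on the closed ball $B_\varepsilon(x)$. We write $x^*$ for a minimizer and $f^*=f(x^*)$.

**Definition 2.1.** An estimate $g$ is *faithful* at $x$ if $g=P\zeta$ for some positive definite matrix $P$ and some $\zeta\in\partial_\varepsilon f(x)$.

This is a weak requirement. It says that $g$ vanishes only when $0\in\partial_\varepsilon f(x)$, and that otherwise $-g$ points downhill for some subgradient in the sampled ball.

**Definition 2.2.** An estimator *diverges in dimension $n$* if, for every $\varepsilon>0$, there are

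- a smooth strictly convex $f$ on $\mathbb R^n$ with a minimizer and with bounded gradient and Hessian,
- a neighborhood $U$ of the minimizer, and a number $\bar\alpha>0$,

such that both iterations (1) give $f(x_k)\to+\infty$ for almost every $x_0\in U$ and all steps $0<\alpha_k\le\bar\alpha$ with $\sum\alpha_k=\infty$.

It *climbs quadratics* if, for every $\varepsilon$ and every height $Y$, the same holds for some positive definite quadratic $f$, with the conclusion $\sup_kf(x_k)-f^*>Y$.

## 3 Uphill Gradients with Evolutionary Weights

The fit is forced through the point $(x,f(x))$. When $x$ lies on the floor of a valley, most samples are worse than $x$. The weights lean toward the downhill end, so the fit sees more of these high values on the downhill side. It may then conclude that $f$ rises in that direction. The main task in the proofs is to make this happen while the floor still attracts the iterates.

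**Theorem 3.1** (Divergence with CMA-ES Weights). For all recombination weights and every floor, $g^{(1)}$ with CMA-ES weights diverges in every dimension $n\ge2$.

These weights depend only on ranks, so $f$ can be rescaled. For every radius there is therefore an example whose gradient and Hessian have norm at most one. In high dimension, a single nonsmooth function defeats all radii at once.

**Proposition 3.2** (Failure at Every Radius). Fix the recombination weights and the floor. For all large $n$ there are $a,c>0$ such that, for $f(x)=ax_1+\|(x_2,\dots,x_n)\|$, the CMA-ES weights give $g^{(1)}=-ce_1$ at every point of the first axis and for every $\varepsilon>0$.

From a start on that axis, every step increases $f$, whatever the schedule of radii and step sizes.

For fitness weights, the safe choices can be described completely.

**Theorem 3.3** (Exact Criterion). Let $\varphi$ be a profile and $\psi(t)=t\varphi(t)$.

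1. If $\psi$ is nondecreasing, then $g^{(1)}$ is faithful at every point, for every locally Lipschitz $f$. If $f$ is convex and $L$-Lipschitz, then $(x-x^*)^\top Mg^{(1)}>0$ whenever $f(x)-f^*>2L\varepsilon$.
2. Otherwise, in every dimension $n\ge2$, there are a smooth convex $f$ and a point at which $g^{(1)}$ is not faithful. In all sufficiently large dimensions, $g^{(1)}$ diverges and climbs quadratics.

For the softmax profile $\varphi(t)=e^{-\beta t}+w_{\min}$ with $\beta>0$, the criterion reads $w_{\min}\ge e^{-2}$. For small floors, failure on quadratics begins exactly in dimension four.

**Theorem 3.4** (Softmax Threshold). Use the softmax profile.

1. If $n\le3$, every zero of $g^{(1)}$ on a positive definite quadratic satisfies $f(x)-f^*<3n/(2\beta)$.
2. If $n\ge4$ and $w_{\min}$ is below a positive constant depending only on $n$, such zeros occur at arbitrarily large heights. Moreover, $g^{(1)}$ diverges and climbs quadratics.

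## 4 Uphill Gradients with Hessian Corrections

The estimator $g^{(2)}$ is exact on quadratics for every weight, so one might expect it to remove the problem. It does not.

**Theorem 4.1** (Divergence with Hessian Corrections). The estimator $g^{(2)}$ diverges in every dimension $n\ge2$ in each of the following cases:

1. CMA-ES weights, with any recombination weights and any floor.
2. Fitness weights, with any profile that is not constant on $(0,\infty)$.

The second case includes profiles that are arbitrarily close to constant, and profiles for which $g^{(1)}$ is always faithful. The cause is that the best quadratic fit to a convex valley can be concave along the floor. This creates large positive residuals at low points, which is where the weights react to the slope.

## 5 MirrorGrad: Combining Selection and Mirrored Sampling

The repair gives $\tau$ and $-\tau$ the same weight, determined by the better of the two. Put

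$$
\Delta_*(\tau)=\min\{\Delta(\tau),\Delta(-\tau)\},\qquad D(\tau)=f(x+\tau)-f(x-\tau),\qquad W=\varphi(\Delta_*).
$$

**Theorem 5.1** (Faithfulness of Mirrored Weights). Let $\varphi$ be smooth, positive and nonincreasing, with or without a floor. Let $f$ be locally Lipschitz.

1. The two estimators coincide, $g^{(1)}=g^{(2)}=:g$, and $g=\nabla f$ on quadratics.
2. The estimate $g$ is faithful at every point.
3. If $f$ is convex and $L$-Lipschitz, and $f(x)-f^*\ge2L\varepsilon$, then
$$
(x-x^*)^\top Mg\ \ge\ \frac{\varepsilon^2\,\mathbb EW}{n+2}\,\big(f(x)-f^*-2L\varepsilon\big).\tag{2}
$$
4. Suppose $\varphi(t)=e^{-\beta t}$, and $\Delta$ has a unique minimizer $\tau^*\neq0$ on the closed ball. As $\beta\to\infty$, the direction of $-Mg$ tends to that of $\tau^*$.

Part 4 shows that the intended pull toward the best region is kept. In part 3, the constant is the same for all weights with $\mathbb EW=1$, however selective they are. This uniformity lets us pass to a finite population.

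MirrorGrad (Appendix A) draws $N$ mirrored pairs, keeps the $b$ pairs with the smallest $\Delta_*$, and steps along the negative of

$$
v=\frac{n+2}{2\varepsilon^2b}\sum_{i\ \mathrm{kept}}D(\tau_i)\,\tau_i .\tag{3}
$$

This is the top-$b$ update of ARS, with directions drawn from a ball and without its rescaling by the standard deviation of the rewards.

**Theorem 5.2** (Convergence under Any Selection Ratio). Let $f$ be convex and $L$-Lipschitz on $\mathbb R^n$, with a minimizer $x^*$. Let $\varepsilon,\delta>0$ and $1\le b\le N$, and put

$$
\ell=\log\frac{eN}{b},\qquad V_b=L^2\Big(29\,\ell^2+\frac{6(n+2)\,\ell}{b}\Big).
$$

With step size $\alpha=\delta/V_b$, the expected number of iterations until $f(x_k)-f^*\le2L\varepsilon+\delta$ is at most $V_b\|x_0-x^*\|^2/\delta^2$.

Take $\varepsilon=\delta/L$, and keep a fixed fraction of $N\le n$ pairs. Accuracy $3\delta$ then costs $O(nL^2\|x_0-x^*\|^2/\delta^2)$ evaluations in expectation. This is the rate of the two-point method without selection (Shamir 2017), and the number of parallel rounds falls in proportion to $N$.

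The theorem extends to all rank weights $w_1\ge\dots\ge w_N\ge w_{N+1}=0$ with sum one. The update is then the convex combination of the vectors (3) with coefficients $\pi_b=b(w_b-w_{b+1})$, and $V_b$ is replaced by $\sum_b\pi_bV_b$.

## 6 Conclusion

Favoring good samples in a Taylor regression can send the search uphill, even on a smooth convex function and even with a Hessian term. We identified the fitness weights for which the first-order estimator is always faithful. We also showed that weighting mirrored pairs by their better member removes the restriction.

Two questions remain open. Our convergence theorem concerns the step $Mg$. For the fully solved regression step $g$ with mirrored weights, we have proved faithfulness but not convergence. We also have not determined how much of the divergence survives when a small network is trained on random pairs.

## Appendix A: Full MirrorGrad Algorithm

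**Input:** $x_0$, radius $\varepsilon$, step size $\alpha$, and integers $1\le b\le N$. For $k=0,1,\dots$:

1. **Explore:** Draw $\tau_1,\dots,\tau_N$ independently and uniformly from $B_\varepsilon(0)$. Evaluate $f$ at $x_k$ and at $x_k\pm\tau_i$.
2. **Select:** Keep the $b$ pairs with the smallest $\min\{f(x_k+\tau_i),f(x_k-\tau_i)\}$. Break ties with independent uniform variables.
3. **Descend:** Set $x_{k+1}=x_k-\alpha v$, with $v$ as in (3).

**Return:** the best iterate.

## Appendix B: Theoretical Analysis

In B.1–B.4 we take $\varepsilon=1$. Replacing $f$ by $f(\cdot/\varepsilon)$ gives the general case.

### B.1 A Test for Divergence

Split $\mathbb R^n=\mathbb R^d\times\mathbb R^\nu$ with $d,\nu\ge1$. Write $\tau=(\tau_\parallel,\tau_\perp)$, $z=\|\tau_\parallel\|^2$ and $s=\|\tau_\perp\|^2$. The vector $(z,s,1-z-s)$ has the Dirichlet law with parameters $(d/2,\nu/2,1)$. In particular, when $d=1$, the density $p$ of $s$ and the conditional mean of $z$ are

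$$
p(s)=c_n\,s^{\nu/2-1}(1-s)^{1/2},\qquad \mathbb E[z\mid s]=(1-s)/3.\tag{4}
$$

**Definition B.1.** Let $h$ be smooth and convex on $[0,\infty)$, with $h(0)=0$ and $h'>0$. For $\theta=(a,\xi,\mu,\gamma)\in\mathbb R^d\times\mathbb R^\nu\times\mathbb R^2$ near $0$, the *valley increments* are

$$
\Delta_\theta(\tau)=\frac{P}{1+\sqrt{1+\gamma P}}+h(\|\xi+\tau_\perp\|^2)-h(\|\xi\|^2),\qquad P=2a^\top\tau_\parallel+\mu z .
$$

Both weight rules of Section 2 depend only on $\Delta$ and commute with orthogonal maps. Let $W_\theta$ be the weight assigned to $\Delta_\theta$. Let $r$ be the residual, that is, $\Delta$ minus the fitted model. With everything evaluated at $\theta=0$, put

$$
A=\mathbb E\big[zW+r\,\tau_\parallel^\top\nabla_aW\big],\qquad T=\mathbb E\big[2sh'(s)W+r\,\tau_\perp^\top\nabla_\xi W\big].\tag{5}
$$

**Lemma B.2.** Suppose $W_\theta(\tau)$ is jointly smooth for $\theta$ near $0$, and $A<0<T$. Then the estimator diverges in dimension $n$. If $h$ is linear, it also climbs quadratics.

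*Proof.* The Gram matrix of the regression is positive definite, so the fit is smooth in $\theta$. At $\theta=0$ the problem is invariant under $O(d)\times O(\nu)$. Hence $g=0$, $W$ is even, and $M=\operatorname{diag}(M_\parallel I_d,M_\perp I_\nu)$.

Differentiate the normal equation $\mathbb E[\tau Wr]=0$ at $\theta=0$. The term containing the derivative of $H$ has an odd integrand, so

$$
M\dot g=\mathbb E[\tau(W\dot\Delta+r\dot W)] .
$$

Here $\nabla_a\Delta=\tau_\parallel$ and $\nabla_\xi\Delta=2h'(s)\tau_\perp$. By symmetry the two diagonal blocks of the derivative are scalar matrices. Taking traces gives

$$
\frac{\partial g_\parallel}{\partial a}=\frac{A}{dM_\parallel}I_d,\qquad \frac{\partial g_\perp}{\partial\xi}=\frac{T}{\nu M_\perp}I_\nu .
$$

Reflection shows that $g_\parallel=0$ whenever $a=0$, and $g_\perp=0$ whenever $\xi=0$, whatever the other parameters are. By continuity of the derivatives, there are $c,c'>0$ and $\rho\in(0,1]$ such that

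$$
a^\top g_\parallel\le-c\|a\|^2,\qquad \xi^\top g_\perp\ge c\|\xi\|^2,\qquad \|g_\perp\|\le c'\|\xi\|\tag{6}
$$

whenever $\|a\|,\|\xi\|,|\mu|,|\gamma|\le\rho$. The field $Mg$ has the same symmetries, and its derivative at $0$ is $M\dot g$. So we may choose the constants to make (6) hold for $Mg$ too. The rest of the proof applies to either field.

Define

$$
f(x)=F(x_\parallel)+\tilde h(\|x_\perp\|),\qquad F=\sqrt{\rho^{-2}+\rho^2\|x_\parallel\|^2}.
$$

Here $\tilde h(t)=h(t^2)$ for $t\le2$, and $\tilde h''$ is continued as a smooth, positive, bounded and integrable function. Then $f$ is smooth and strictly convex, has bounded gradient and Hessian, and is minimized at $0$.

If $\|x_\perp\|\le\rho$, the increment of $f$ at $x$ is $\Delta_\theta$ with

$$
a=\rho^2x_\parallel/F,\qquad \xi=x_\perp,\qquad\mu=\rho^2/F,\qquad\gamma=1/F,
$$

because $F(x_\parallel+\tau_\parallel)^2=F^2(1+\gamma P)$. All four parameters have norm at most $\rho$. For $\alpha_k\le c/c'^2$, (6) gives

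$$
\|x_{k+1,\perp}\|\le\|x_{k,\perp}\|,\qquad
\|x_{k+1,\parallel}\|^2\ge\|x_{k,\parallel}\|^2+2c\rho^2\alpha_k\frac{\|x_{k,\parallel}\|^2}{F(x_{k,\parallel})} .
$$

The last fraction increases with $\|x_{k,\parallel}\|$. So if $\|x_{0,\perp}\|\le\rho$, $x_{0,\parallel}\ne0$ and $\sum\alpha_k=\infty$, then $\|x_{k,\parallel}\|\to\infty$ and $f(x_k)\to\infty$.

If $h(s)=\Lambda s$, take instead $f=\frac\mu2\|x_\parallel\|^2+\Lambda\|x_\perp\|^2$ with $0<\mu\le\rho$. Now $\gamma=0$ and $a=\mu x_\parallel$. The same argument applies until $\|a\|>\rho$, at which point $f>\rho^2/(2\mu)$. This height is arbitrarily large for small $\mu$. ∎

### B.2 CMA-ES Weights

*Proof of Theorem 3.1 and Theorem 4.1(1).* Take $d=1$. We compute the weights for $h(s)=s$, and then add a wall that the selection does not see.

**The weights.** Use the coordinates $\tau=(\omega\sqrt{1-y^2},\,ye)$, where $\omega\in[-1,1]$, $y\in[0,1]$ and $e\in S^{\nu-1}$. At $\theta=0$ we have $\Delta=y^2$, and the thresholds $t_j$ with $j<N$ lie in $(0,1)$.

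For small $\theta$, the difference $\Delta_\theta-y^2$ is uniformly small. It is also $C^1$-small when $y$ is in a compact subinterval of $(0,1)$. By the implicit function theorem, for $t$ near $t_j$ the set $\{\Delta_\theta\le t\}$ has the form $\{y\le Y(\theta,t,\omega,e)\}$ with $Y$ smooth. Its moments are therefore smooth in $(\theta,t)$, and its volume has positive derivative in $t$. Hence $t_j$, $m$, $C$ and $W$ are smooth in $\theta$.

At $\theta=0$ we have $m=0$ and $C=\operatorname{diag}(C_\parallel,C_\perp I_\nu)$. The selection $S$ is a nonincreasing, nonconstant function of $s$ with mean one. Thus $\mathbb E[Ss]<\mathbb Es=\nu/(n+2)$, and (4) gives

$$
C_\perp=\frac{\mathbb E[Ss]}{\nu}<\frac1{n+2}<\frac{1-\mathbb E[Ss]}{3}=C_\parallel .\tag{7}
$$

Since $\mathbb E[\tau_1\mid s]=0$, the motion of the thresholds does not affect $\partial_am_1$. Therefore

$$
-\partial_am_1=N\sum_{j<N}(w_j-w_{j+1})\,p(t_j)\,\frac{1-t_j}{3}>0.\tag{8}
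$$

Changing the sign of $(a,\xi)$ changes the sign of $m$, and preserves $C$ and the normalizing constant of $G$. So only $m$ contributes to the first derivatives of $W$ in $(a,\xi)$. By symmetry,

$$
\partial_aW=-R_\parallel\tau_1G,\qquad\nabla_\xi W=-R_\perp\tau_\perp G,
$$

where $R_\parallel=-\partial_am_1/C_\parallel>0$ and $R_\perp$ is a real constant.

**The wall.** Let $\max_jt_j<\sigma<1$. Choose a smooth convex $u$ that vanishes on $[0,\sigma]$ and is positive beyond $\sigma$. Take $h(s)=s+Ku(s)$ with $K>0$. For small $\theta$, the wall only raises values that are already above all thresholds. The weights are therefore unchanged, and (5) becomes

$$
A=\mathbb E[zW]-R_\parallel\mathbb E[zGr],\qquad T=\mathbb E[2sh'W]-R_\perp\mathbb E[sGr].
$$

Here $r=h-\Pi h$. For $g^{(1)}$ we have $\Pi=0$. For $g^{(2)}$, symmetry shows that $\Pi$ is the orthogonal projection in $L^2(W)$ onto the span of $z$ and $s$.

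Both $A$ and $T$ are affine in $K$. Since $\Pi$ is self-adjoint, their slopes are

$$
-R_\parallel\,\mathbb E[uZ_1]\quad\text{and}\quad\mathbb E[2su'W]-R_\perp\mathbb E[uZ_2],
$$

where

$$
Z_1=zG-W\,\Pi(zG/W),\qquad Z_2=sG-W\,\Pi(sG/W).
$$

These two functions are continuous on the closed ball and do not depend on $\sigma$ or $u$. We show that, for $\sigma$ near $1$, the first slope is negative and the second is positive. A large $K$ and Lemma B.2 then finish the proof.

**The slope of $T$.** Convexity gives $u'\ge u/(1-\sigma)$ on $[0,1]$. The slope is thus at least

$$
\Big(\frac{2\sigma w_{\min}}{1-\sigma}-|R_\perp|\max|Z_2|\Big)\mathbb Eu,
$$

which is positive for $\sigma$ near $1$.

**The slope of $A$.** For $g^{(1)}$, we have $Z_1=zG>0$ almost everywhere, which suffices.

For $g^{(2)}$, write $\Pi(zG/W)=c_1z+c_2s$. As $\sigma\to1$, the support of $u(s)$ in the ball shrinks to the set $\{z=0,\ s=1\}$, where $Z_1=-c_2W$. So it suffices to show that $c_2<0$. By Cramer's rule, $c_2$ has the sign of

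$$
\mathbb E[Wz^2]\,\mathbb E[Gzs]-\mathbb E[Wzs]\,\mathbb E[Gz^2]
=w_{\min}\,\mathbb E[z^2]\;\mathbb E[G\,z(s-qz)],\qquad q=\frac{\mathbb E[zs]}{\mathbb E[z^2]}.
$$

The polynomial $z(s-qz)$ is homogeneous and has mean zero on the ball. Hence it has mean zero on every centered sphere. On such a sphere it changes sign once, from negative to positive, as $s$ increases. By (7), $G$ is strictly decreasing in $s$ there. Thus $\mathbb E[Gz(s-qz)]<0$, as required. ∎

*Proof of Proposition 3.2.* On the axis, scaling $\tau$ scales $\Delta$ by the same factor and preserves ranks. So $g^{(1)}$ depends neither on $\varepsilon$ nor on $x_1$, and we may take $\Delta=a\tau_1+\sqrt s$. By symmetry, $g^{(1)}$ is a multiple of $e_1$ and vanishes at $a=0$.

The preceding computation of the weights applies with $y=\sqrt s$ in place of $s$. It shows that $\partial_ag_1^{(1)}$ at $a=0$ has the sign of

$$
\mathbb E[zW]-R_\parallel\,\mathbb E[zG\sqrt s].\tag{9}
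$$

In (8), the factor $p(t_j)(1-t_j)$ becomes $p_y(y_j)(1-y_j^2)$, where $p_y$ is the density of $y$ and $y_j$ is its $j/N$ quantile.

Now $p_y\propto y^{n-2}(1-y^2)^{1/2}$, so the density of $n(1-y)$ converges locally uniformly to the Gamma$(3/2)$ density. Hence $1-y_j^2\asymp1/n$ and $p_y(y_j)\asymp n$. Also $C_\parallel\asymp1/n$, by (7) and $S\le N$. It follows that $R_\parallel\asymp n$.

The law with density $G$ is that of $X\sim\mathcal N(0,C)$ conditioned on the unit ball. Given $X_\perp$, this truncates $X_1$ to a symmetric interval. So $\mathbb E[zG]\le C_\parallel$, and $\mathbb E[zW]=O(1/n)$. On the other hand,

$$
\mathbb E[zG\sqrt s]\ge\tfrac12C_\parallel\;\mathbb P(C_\parallel\le X_1^2\le2C_\parallel)\;\mathbb P\big(\tfrac14\le\|X_\perp\|^2\le1-2C_\parallel\big).
$$

The first probability is a positive constant. The second tends to $\frac12$ by the central limit theorem, since $\mathbb E\|X_\perp\|^2=1-3C_\parallel$. Thus the second term of (9) is bounded away from zero, and (9) is negative for large $n$. Any small $a>0$ now works. ∎

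### B.3 Fitness Weights

Let $\kappa(\tau)=(\varepsilon^2-\|\tau\|^2)/2$. It vanishes on the boundary of the ball, and $\nabla\kappa=-\tau$. So every Lipschitz $\Psi$ satisfies

$$
\mathbb E[\tau\Psi]=\mathbb E[\kappa\nabla\Psi].\tag{10}
$$

Suppose $f$ is convex and $L$-Lipschitz, and $\zeta$ is a subgradient at $y\in B_\varepsilon(x)$. Then $\zeta^\top(x-x^*)\ge f(y)-f^*-L\varepsilon$. Taking convex combinations gives

$$
\zeta^\top(x-x^*)\ge f(x)-f^*-2L\varepsilon\qquad\text{for all }\zeta\in\partial_\varepsilon f(x).\tag{11}
$$

Both (10) and (11) hold for every radius. For fitness weights, $W_\theta$ is smooth and (5) reads

$$
A=\mathbb E\big[z\,(\varphi(h)+\varphi'(h)r)\big],\qquad T=\mathbb E\big[2sh'\,(\varphi(h)+\varphi'(h)r)\big].\tag{12}
$$

*Proof of Theorem 3.3.* **Sufficiency.** By (10),

$$
Mg^{(1)}=\mathbb E[\tau\psi(\Delta)]=\mathbb E[\kappa\,\psi'(\Delta)\nabla f(x+\tau)].
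$$

The coefficient $\kappa\psi'(\Delta)$ is nonnegative. It is positive near $\tau=0$, because $\psi'(0)=\varphi(0)>0$. So $Mg^{(1)}$ is a positive multiple of an element of $\partial_\varepsilon f(x)$. Together with (11), this proves part 1.

**Necessity in every dimension.** Suppose $\psi'(t_0)<0$. Then $t_0>0$, since $\psi'\ge\varphi$ on $(-\infty,0]$. Take $d=1$ and $\Lambda=2t_0$. Choose a smooth $\eta$ with values in $(0,1]$, equal to a small constant outside a neighborhood of $\frac12$, such that $\mathbb E[z\psi'(\Lambda s)\eta(s)]<0$. For small $\delta>0$, let

$$
f(x)=\Lambda\|x_\perp\|^2+\delta\big(\eta(\|x_\perp\|^2)\sin(\delta x_1)+(\delta x_1)^2\big).
$$

In the variables $(\delta x_1,x_\perp)$, the Hessian has first diagonal entry at least $\delta$, cross terms $O(\delta)$, and remaining block $2\Lambda I+O(\delta)$. These bounds are uniform, so $f$ is convex for small $\delta$. Also $\partial_1f>0$ on the closed unit ball.

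At $x=0$, however,

$$
\mathbb E[\tau_1\psi(\Delta)]=\delta^2\,\mathbb E[z\psi'(\Lambda s)\eta(s)]+O(\delta^3)<0 .
$$

By symmetry, $g^{(1)}$ is a negative multiple of $e_1$. Thus $\zeta^\top g^{(1)}<0$ for all $\zeta\in\partial_\varepsilon f(0)$, and $g^{(1)}$ is not faithful.

**Divergence.** Take $d=1$ and $h(s)=\Lambda s$. Then (12) gives

$$
A(\Lambda)=\mathbb E[z\psi'(\Lambda s)],\qquad T(\Lambda)=2\Lambda\,\mathbb E[s\psi'(\Lambda s)].
$$

We claim that if $A(\Lambda_0)<0$ for some $\Lambda_0>0$, then $A(\Lambda)<0<T(\Lambda)$ for some $\Lambda$. By (4),

$$
J(\Lambda):=\Lambda^{\nu/2}A(\Lambda)=\frac{c_n}3\int_0^\Lambda\psi'(t)\,t^{\nu/2-1}(1-t/\Lambda)^{3/2}\,dt,\qquad J'(\Lambda)=\tfrac14\Lambda^{\nu/2-2}\,T(\Lambda).\tag{13}
$$

Moreover,

$$
A(\Lambda)\ge w_{\min}\mathbb Ez-\frac{c_n}{3}\int_0^\Lambda|\varphi'(t)|\,(t/\Lambda)^{\nu/2}\,dt .
$$

The integral tends to $0$ by dominated convergence, because $\int_0^\infty|\varphi'|\le\varphi(0)$. So $J$ is eventually positive. Apply the mean value theorem between $\Lambda_0$ and the next zero of $J$. This gives a point where $J<0<J'$, which proves the claim.

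Finally, the law of $s$ weighted by $z$ is Beta$(\nu/2,5/2)$. It concentrates at $1$ as $n\to\infty$. Hence $A(t_0)<0$ for all large $n$, and Lemma B.2 applies. ∎

*Proof of Theorem 3.4.* Replacing $f$ by $\beta f$, we may assume $\beta=1$.

**The case $n\ge4$.** Without the floor, $\psi'(t)=(1-t)e^{-t}$, and (13) gives

$$
J(\Lambda)\to\tfrac{c_n}{3}\,\Gamma(\nu/2)\,(1-\nu/2)<0\qquad\text{as }\Lambda\to\infty,
$$

since $\nu=n-1\ge3$. So $A(\Lambda_0)<0$ for some $\Lambda_0$, and this persists for small $w_{\min}>0$. The claim above and Lemma B.2 give divergence and climbing.

Consider the first axis of the quadratic in that lemma. There $g_\perp=0$, and $g_1$ has the sign of $\mathbb E[\tau_1\psi(a\tau_1+\mu z/2+\Lambda s)]$. This is negative at $a=\rho$. As $a\to\infty$, the integrand is uniformly bounded below and tends to $+\infty$ wherever $\tau_1\ne0$. So $g^{(1)}$ has a zero with $a>\rho$, at height greater than $\rho^2/(2\mu)$.

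**The case $n\le3$.** After an isometry and a shift of values, $f=\frac12\sum_j\lambda_jx_j^2$ with $\lambda_j>0$. Suppose $v:=\lambda_ix_i^2\ge3$ for some $i$. We show that $g^{(1)}(x)\neq0$, which proves the bound.

Put $u_j=\lambda_jx_j\tau_j$ and $q=\frac12\sum_j\lambda_j\tau_j^2$, so that $\Delta=\sum_ju_j+q$. Let

$$
Q=e^{-q}\,u_i\sinh u_i\prod_{j\ne i}\cosh u_j\ \ge0 .
$$

Averaging over the signs of the coordinates gives

$$
\lambda_ix_i\,(Mg^{(1)})_i=w_{\min}\mathbb Eu_i^2+\mathbb E\Big[Q\Big(u_i\coth u_i+\sum_{j\ne i}u_j\tanh u_j-q\Big)\Big].\tag{14}
$$

For $j\ne i$, the function $\partial_j(\tau_jQ)=Q(1+u_j\tanh u_j-\lambda_j\tau_j^2)$ has nonnegative integral along each chord parallel to $e_j$. Hence

$$
\mathbb E\big[Q(u_j\tanh u_j-\tfrac12\lambda_j\tau_j^2)\big]\ge-\tfrac12\mathbb EQ .
$$

There are at most two such indices, and $\lambda_i\tau_i^2=u_i^2/v$. So (14) is at least $\mathbb E[Q(u_i\coth u_i-1-u_i^2/(2v))]$. Along a chord parallel to $e_i$, this integral is a positive multiple of

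$$
I(t)=\int_0^te^{-u^2/(2v)}\,u\sinh u\,\Big(u\coth u-1-\frac{u^2}{2v}\Big)du
$$

for some finite $t>0$.

The function $(u\coth u-1)/u^2=\sum_{j\ge1}2/(u^2+\pi^2j^2)$ decreases from $\frac13$ to $0$. So the integrand is first positive and then negative. By the Gaussian moment generating function, $I(\infty)$ is a positive multiple of

$$
(v+v^2)-v-\frac{3v^2+v^3}{2v}=\frac{v(v-3)}2\ge0 .
$$

Therefore $I(t)>0$ for every finite $t>0$, and (14) is positive. ∎

### B.4 Fitness Weights with Hessian Corrections

*Proof of Theorem 4.1(2).* Take $\nu=1$, $d=n-1$ and $h(s)=K(s+s^2)$. We show that $A<0<T$ for large $K$.

By symmetry the residual is $r=Kr_K$, where

$$
r_K=s^2-c_{1,K}\,z-c_{2,K}\,s
$$

is the residual of $s^2$ after weighted projection on $z$ and $s$. As $K\to\infty$, the weight $\varphi(h)$ tends boundedly to $w_{\min}$ almost everywhere. So the coefficients converge to those of the unweighted projection, $c_1$ and $c_2$.

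By Cramer's rule, $c_1$ has the sign of

$$
\frac{\mathbb E[zs^2]}{\mathbb E[zs]}-\frac{\mathbb E[s^3]}{\mathbb E[s^2]}=\frac3{n+6}-\frac5{n+6}<0 .
$$

Let $y=|\tau_n|$, whose density $p_y$ is proportional to $(1-y^2)^{d/2}$. Put

$$
\bar h(y)=K(y^2+y^4),\qquad Q_K(y)=p_y(y)\,\mathbb E[zr_K\mid y].
$$

The functions $Q_K$ converge uniformly to a continuous function whose value at $0$ is $-c_1p_y(0)\mathbb E[z^2\mid y=0]>0$. So there are $c,c',y_0>0$ such that, for large $K$, we have $Q_K\ge c$ on $[0,y_0]$ and $|Q_K|\le c'$ on $[0,1]$. By (12),

$$
A\le\varphi(0)-cK\int_0^{y_0}|\varphi'(\bar h)|\,dy+c'K\int_{y_0}^1|\varphi'(\bar h)|\,dy .
$$

Substitute $t=\bar h(y)$, and use $2Ky\le\bar h'(y)\le6\sqrt{Kt}$. This gives

$$
A\le\varphi(0)+\frac{c'\varphi(0)}{2y_0}-\frac{c\sqrt K}{6}\int_0^{\bar h(y_0)}\frac{|\varphi'(t)|}{\sqrt t}\,dt .
$$

The right side tends to $-\infty$, because $\varphi$ is not constant on $(0,\infty)$.

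For $T$, note that $2sh'(s)=y\bar h'(y)$ and $y\le\min\{1,\sqrt{t/K}\}$. Since $p_y$ and $r_K$ are uniformly bounded, there is a constant $c''$ with

$$
\frac TK\ge2w_{\min}\mathbb Es-c''\int_0^\infty|\varphi'(t)|\min\{1,\sqrt{t/K}\}\,dt .
$$

The integral tends to $0$ by dominated convergence. So $T>0$ for large $K$, and Lemma B.2 applies. ∎

### B.5 Mirrored Weights

*Proof of Theorem 5.1.* **Part 1.** Since $W$ is even, linear and quadratic forms are orthogonal in $L^2(W)$. Hence $g^{(1)}=g^{(2)}$, and the latter is exact on quadratics. Evenness also gives

$$
Mg=\tfrac12\mathbb E[WD\tau].
$$

**Part 2.** Write $D_-=\max\{-D,0\}$. Where $D<0$, we have $\nabla\Delta_*=\nabla f(x+\tau)$. Where $D>0$, we have $\nabla\Delta_*=-\nabla f(x-\tau)$. Since $\varphi'\le0$, it follows that almost everywhere

$$
\nabla(WD)=\chi(\tau)\nabla f(x+\tau)+\chi(-\tau)\nabla f(x-\tau),\qquad \chi=W+|\varphi'(\Delta_*)|\,D_->0 .
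$$

By (10) and the symmetry $\tau\mapsto-\tau$,

$$
Mg=\mathbb E[\kappa\chi\,\nabla f(x+\tau)]=\lambda\zeta,\qquad\zeta\in\partial_\varepsilon f(x),
$$

where

$$
\lambda=\mathbb E[\kappa\chi]=\mathbb E\big[\kappa\big(W+\tfrac12|\varphi'(\Delta_*)||D|\big)\big]>0 .
$$

So $g$ is faithful.

**Part 3.** By (11), it suffices to show that $(n+2)\lambda\ge\varepsilon^2\mathbb EW$. Convexity gives

$$
f(x\mp\tau)\ge f(x\pm\tau)\mp2\tau^\top\nabla f(x\pm\tau).
$$

Almost everywhere, $\nabla\Delta_*$ is the gradient of a branch that attains the minimum. Hence $\tau^\top\nabla\Delta_*\ge-|D|/2$, and so

$$
\tau^\top\nabla W\le\tfrac12|\varphi'(\Delta_*)||D| .
$$

Apply the $j$-th component of (10) to $\Psi=\tau_jW$, and sum over $j$. This gives $\mathbb E[\|\tau\|^2W]=\mathbb E[\kappa(nW+\tau^\top\nabla W)]$. Since $\varepsilon^2=\|\tau\|^2+2\kappa$, we obtain

$$
\varepsilon^2\,\mathbb EW\le\mathbb E\big[\kappa\big((n+2)W+\tfrac12|\varphi'(\Delta_*)||D|\big)\big]\le(n+2)\lambda .
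$$

**Part 4.** By symmetry, $-Mg=\mathbb E[e^{-\beta\Delta}D_-\,\tau]$. Uniqueness of $\tau^*\ne0$ gives $D_-(\tau^*)>0$. So the probability measure proportional to $e^{-\beta\Delta}D_-$ concentrates at $\tau^*$, and its mean tends to $\tau^*$. ∎

### B.6 Convergence Analysis

We use one published fact. If $\Psi$ is $L'$-Lipschitz with mean zero on the sphere of radius $\varepsilon$ in $\mathbb R^{n+2}$, then

$$
\mathbb Ee^{t\Psi}\le e^{t^2\sigma^2/2}\quad\text{for all real }t,\qquad\sigma^2=\frac{L'^2\varepsilon^2}{n+1}.
$$

This follows from the logarithmic Sobolev inequality on the sphere by Herbst's argument (Ledoux 2001, Chapter 5).

The first $n$ coordinates of a uniform point on that sphere are uniform on $B_\varepsilon(0)$, so the bound also holds on the ball. Averaging over a Gaussian $t$ gives $\mathbb Ee^{\Psi^2/(4\sigma^2)}\le\sqrt2$. By Jensen's inequality, every event $\mathcal A$ of probability $p>0$ then satisfies

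$$
\mathbb E[\Psi^2\mid\mathcal A]\le4\sigma^2\log(e/p).\tag{15}
$$

*Proof of Theorem 5.2.* Fix $x$ with $f(x)-f^*>2L\varepsilon+\delta$.

**The drift.** Condition on all tie-breaking variables and on all pairs except the $i$-th. The indicator that pair $i$ is kept then has the form $\mathbf 1\{\Delta_*(\tau_i)<t\}$, $\mathbf 1\{\Delta_*(\tau_i)\le t\}$ or $1$. Each of these is a bounded pointwise limit of smooth, positive, nonincreasing functions of $\Delta_*(\tau_i)$.

Inequality (2), written with $Mg=\frac12\mathbb E[WD\tau]$, passes to such limits by dominated convergence. Remove the conditioning and sum over $i$. Since exactly $b$ pairs are kept,

$$
(x-x^*)^\top\mathbb Ev\ge\delta.\tag{16}
$$

**The second moment.** Together with its tie-breaking variable, each value $\Delta_*(\tau_i)$ defines a quantile that is uniform on $[0,1]$. For $b<N$, let $p$ be the $(b+1)$-th smallest of these quantiles. Then $p$ has the Beta$(b+1,N-b)$ law. For $b=N$, put $p=1$. In both cases $\mathbb E[1/p]=N/b$.

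Given $p$, the kept directions, listed in random order, are independent. Each has the law of $\tau$ conditioned on the event $\mathcal A$ that its quantile is below $p$. This event has probability $p$.

The function $D$ is odd and $2L$-Lipschitz. With $\ell_p=\log(e/p)$, (15) gives, for every unit vector $u$,

$$
\mathbb E[D^2\mid\mathcal A]\le\frac{16L^2\varepsilon^2\ell_p}{n+1},\qquad\mathbb E[(u^\top\tau)^2\mid\mathcal A]\le\frac{4\varepsilon^2\ell_p}{n+1}.
$$

By Cauchy–Schwarz, the product of these two bounds also bounds $\|\mathbb E[D\tau\mid\mathcal A]\|^2$. Using $(n+2)/(n+1)\le4/3$, we get

$$
\mathbb E[\|v\|^2\mid p]\le\frac{(n+2)^2}{4\varepsilon^4}\Big(\|\mathbb E[D\tau\mid\mathcal A]\|^2+\frac{\varepsilon^2}{b}\mathbb E[D^2\mid\mathcal A]\Big)\le L^2\Big(29\,\ell_p^2+\frac{6(n+2)\ell_p}{b}\Big).
$$

Both $1+\log t$ and $(1+\log t)^2$ are concave on $[1,\infty)$. Jensen's inequality applied to $1/p$ therefore gives

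$$
\mathbb E\|v\|^2\le V_b.\tag{17}
$$

**The hitting time.** Let $k^*$ be the first $k$ with $f(x_k)-f^*\le2L\varepsilon+\delta$. On the event $k<k^*$, (16) and (17) give

$$
\mathbb E\big[\|x_{k+1}-x^*\|^2\,\big|\,x_0,\dots,x_k\big]\le\|x_k-x^*\|^2-2\alpha\delta+\alpha^2V_b=\|x_k-x^*\|^2-\frac{\delta^2}{V_b}.
$$

Summing for the stopped process yields $(\delta^2/V_b)\,\mathbb E\min\{k^*,k\}\le\|x_0-x^*\|^2$ for every $k$. Letting $k\to\infty$ proves the theorem.

For general rank weights, (16) is preserved under convex combinations. By convexity of the squared norm, (17) holds with $\sum_b\pi_bV_b$. The hitting-time argument is unchanged. ∎
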